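# Integral Monoids Defined Without Nested Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Every finitely generated integral monoid is the integral solution set of finitely many Chvátal restrictions. We determine when these can be chosen with no round-down operation inside another. The answer is a closure condition which, for monoids of nonnegative vectors, concerns the integrality of factorial ratios. A companion criterion decides when one such restriction defines a numerical semigroup, that is, when the semigroup is representable by a weighted homogeneous surface singularity with rational homology sphere link.

Two open questions on representability are answered in the negative. First, not every numerical semigroup is representable: $\langle 10,12,27\rangle$ is not, and for fixed $e\ge3$ almost no semigroup with $e$ randomly chosen generators is even an intersection of representable ones. Second, the representable semigroups are not closed under intersection: counted by genus, almost all numerical semigroups are finite intersections of representable ones, yet a positive proportion are not representable.

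## 1. Introduction

By the theorems of Weyl and Minkowski, a convex cone may be specified either by finitely many generators or by finitely many linear inequalities. Blair and Jeroslow [1982] and Ryan and Trotter [1991] obtained the corresponding statement for integral monoids, the subsets of $\mathbb Z^n$ that contain $0$ and are closed under addition. Such a monoid is finitely generated exactly when it is the set of integral solutions of finitely many restrictions $f(x)\ge0$, with each $f$ a *Chvátal function*. These are the functions built from rational linear functions by nonnegative rational combinations and rounding down. Basu, Martin, Ryan and Wang [2019] extend the theory to mixed-integer sets.

In these descriptions the round-down operations may be nested to any depth. Ryan and Trotter also treat a class $\mathcal C^0$ with very little rounding, consisting of the linear functions and the functions $\lfloor \ell\rfloor-\ell$ with $\ell$ linear. They prove that a finitely generated integral monoid $S$ is finitely $\mathcal C^0$-constrained if and only if $S=\mathcal K(S)\cap\mathcal M(S)$, where $\mathcal K(S)$ and $\mathcal M(S)$ are the rational cone and the $\mathbb Z$-module generated by $S$.

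In this paper we ask what takes the place of this condition when rounding is allowed freely but may not be nested. Denote the resulting class of functions by $\mathcal C^1$. In Section 2 we define a set $\mathcal L(S)$ with

$$S\subseteq \mathcal L(S)\subseteq\mathcal K(S)\cap\mathcal M(S),$$

and show that $S$ is finitely $\mathcal C^1$-constrained if and only if $S=\mathcal L(S)$. When $S\subseteq\mathbb Z^n_+$, an integral vector $b$ lies in $\mathcal L(S)$ precisely when some relation $kb=s_1+\dots+s_r$, with $k\ge1$ and all $s_i\in S$, makes

$$\frac{\big((b\cdot\nu)!\big)^k}{(s_1\cdot\nu)!\cdots(s_r\cdot\nu)!}$$

an integer for every $\nu\in\mathbb Z^n_+$.

The question is already of interest for *numerical semigroups*, the submonoids of $\mathbb Z_+$ with finite complement. Those defined by one restriction from $\mathcal C^1$ are exactly the *representable* semigroups studied by László and Némethi [2020] and Baja and László [2026]. They are the sets of degrees occurring in the graded rings of normal weighted homogeneous surface singularities with rational homology sphere link. The proportionally modular semigroups of Rosales et al. [2003] are the ones arising from cyclic quotient singularities (Baja, László and Némethi [2026]). Baja, László and Nagy [2026] prove that every finite intersection of proportionally modular semigroups is representable. They describe as the main problem of the subject whether all numerical semigroups are representable, and they record that closure of the class under intersection is also unknown.

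We settle both questions. In Section 3 we show that $\langle10,12,27\rangle$ is not finitely $\mathcal C^1$-constrained, and hence not representable. For each fixed $e\ge3$, the same holds for almost all semigroups generated by $e$ relatively prime integers chosen from $\{1,\dots,N\}$, as $N\to\infty$.

In Section 4 we count by genus, the number of positive integers missing from the semigroup, and find the opposite behavior. The proportion that are finitely $\mathcal C^1$-constrained tends to $1$, while the proportion that are representable stays away from both $0$ and $1$. It follows that an intersection of two representable semigroups need not be representable.

## 2. Unnested Chvátal functions and factorial ratios

For real $t$ we write $\{t\}=t-\lfloor t\rfloor$, and $\|t\|$ for the distance from $t$ to the nearest integer.

**Definition 2.1:** The class $\mathcal C^1_n$ consists of the functions

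$$f(x)=\ell(x)+\sum_{j=1}^p\lambda_j\lfloor\theta_j\cdot x\rfloor,$$

where $\ell$ is a rational linear function, $\lambda_j\in\mathbb Q_+$ and $\theta_j\in\mathbb Q^n$. Let $\mathcal C^1=\bigcup_n\mathcal C^1_n$. A subset of $\mathbb Z^n$ is *finitely $\mathcal C^1$-constrained* if it is the set of integral solutions of finitely many restrictions $f(x)\ge0$ with $f\in\mathcal C^1_n$. □

Each such $f$ is superadditive and vanishes at $0$. Thus $f$ is nonnegative on a monoid as soon as it is nonnegative on a set of generators.

**Definition 2.2:** Two finite lists of vectors in $\mathbb Z^n$, the *numerators* $b_1,\dots,b_k$ ($k\ge1$) and the *denominators* $s_1,\dots,s_r$ ($r\ge0$), form a *Landau pair* if

$$\sum_{j=1}^k\lfloor\theta\cdot b_j\rfloor\ \ge\ \sum_{i=1}^r\lfloor\theta\cdot s_i\rfloor,\qquad\forall\,\theta\in\mathbb Q^n. \tag{2.1}$$

Repetitions are allowed in both lists. □

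Taking for $\theta$ the unit vectors and their negatives shows that the two lists have equal sums. Hence (2.1) is equivalent to

$$\sum_j b_j=\sum_i s_i\quad\text{and}\quad\sum_i\{\theta\cdot s_i\}\ge\sum_j\{\theta\cdot b_j\},\qquad\forall\,\theta\in\mathbb Q^n. \tag{2.2}$$

It also follows that every Landau pair satisfies

$$\sum_j f(b_j)\ge\sum_i f(s_i),\qquad\forall\,f\in\mathcal C^1_n. \tag{2.3}$$

The terminology comes from the following classical result (see also Bell and Bober [2009], Proposition 2.1).

**Theorem 2.3** (Landau [1900]): Let all $b_j$ and $s_i$ lie in $\mathbb Z^n_+$. Then $\prod_j(b_j\cdot\nu)!\big/\prod_i(s_i\cdot\nu)!$ is an integer for every $\nu\in\mathbb Z^n_+$ if and only if the inequality in (2.1) holds for every real $\theta\in[0,1]^n$. □

For lists with equal sums, the inequality in (2.1) depends only on $\theta$ modulo $\mathbb Z^n$. Moreover, any set of values that the floors take at a real point is also taken at a rational point. So lists of nonnegative vectors form a Landau pair exactly when their sums agree and their factorial ratio is always integral.

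Landau pairs are the only obstruction to separating finite sets by a function in $\mathcal C^1$.

**Proposition 2.4:** Let $G,B\subset\mathbb Z^n$ be finite, with $B\neq\emptyset$. Exactly one of the following holds:

i) some $f\in\mathcal C^1_n$ is nonnegative on $G$ and negative on $B$;

ii) there is a Landau pair with all numerators in $B$ and all denominators in $G$.

**Proof:** By (2.3), i) and ii) cannot both hold.

As $\theta$ ranges over the rational points of $[0,1)^n$, the vector $(\lfloor\theta\cdot x\rfloor)_{x\in G\cup B}$ takes finitely many values. Let $\Theta$ consist of one $\theta$ for each value, together with the unit vectors and their negatives. For integral $z$ we have $\lfloor(\theta+z)\cdot x\rfloor=\lfloor\theta\cdot x\rfloor+z\cdot x$. Hence the vector belonging to any rational $\theta$ is a nonnegative combination of those belonging to $\Theta$.

If i) fails, the system

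$$\lambda\in\mathbb Q_+^\Theta,\qquad\sum_\theta\lambda_\theta\lfloor\theta\cdot s\rfloor\ge0\ \ (s\in G),\qquad\sum_\theta\lambda_\theta\lfloor\theta\cdot b\rfloor\le-1\ \ (b\in B)$$

is inconsistent. Farkas' lemma then gives nonnegative integers $y_s$ and $z_b$, with the $z_b$ not all zero, such that $\sum_b z_b\lfloor\theta\cdot b\rfloor\ge\sum_s y_s\lfloor\theta\cdot s\rfloor$ for all $\theta\in\Theta$. The same inequality follows for all rational $\theta$, and this is ii). □

**Definition 2.5:** For an integral monoid $S\subseteq\mathbb Z^n$, let $\mathcal L(S)$ be the set of $b\in\mathbb Z^n$ for which there is a Landau pair with every numerator equal to $b$ and every denominator in $S$. □

Clearly $S\subseteq\mathcal L(S)\subseteq\mathcal K(S)$. If $S$ is finitely generated and $b\notin\mathcal M(S)$, some rational $\theta$ is integral on $S$ but not at $b$. Thus (2.2) also gives $\mathcal L(S)\subseteq\mathcal M(S)$.

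The finiteness argument in the next proof is of the kind used for cutting planes by Schrijver [1980] and Blair and Jeroslow [1982].

**Theorem 2.6:** Let $S\subseteq\mathbb Z^n$ be a finitely generated integral monoid. Then $\mathcal L(S)$ is the smallest finitely $\mathcal C^1$-constrained set containing $S$. In particular, $S$ is finitely $\mathcal C^1$-constrained if and only if $S=\mathcal L(S)$.

**Proof:** By (2.3), any $f\in\mathcal C^1_n$ that is nonnegative on $S$ is nonnegative on $\mathcal L(S)$. It therefore suffices to show that $\mathcal L(S)$ is finitely $\mathcal C^1$-constrained.

Let $S$ be generated by the rows $a_1,\dots,a_e$ of a matrix $A$. By superadditivity, a denominator in a Landau pair may be replaced by generators that sum to it. Thus $b\in\mathcal L(S)$ if and only if some $y\in\mathbb Q^e_+$ satisfies

$$\sum_i y_i\lfloor\theta\cdot a_i\rfloor\le\lfloor\theta\cdot b\rfloor \tag{2.4}$$

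for all $\theta\in\mathbb Q^n$. Let $D$ be the product of the absolute values of the nonzero subdeterminants of $A$. Let $\Theta$ consist of $\{0,\frac1D,\dots,\frac{D-1}D\}^n$, the unit vectors and their negatives.

We claim that if $y\ge0$ satisfies (2.4) on $\Theta$, then it does so for all $\theta$. First, $yA=b$, so (2.4) holds throughout $\frac1D\mathbb Z^n$. Given any $\theta$, put $c_i=\lfloor\theta\cdot a_i\rfloor$ and minimize $\eta\cdot b$ subject to $A\eta\ge c$. This program has the feasible point $\theta$ and is bounded below by $y\cdot c$. The optimum is attained on a minimal face, and hence, by Cramer's rule, at some $\eta\in\frac1D\mathbb Z^n$. Then

$$y\cdot c\le\sum_i y_i\lfloor\eta\cdot a_i\rfloor\le\lfloor\eta\cdot b\rfloor\le\lfloor\theta\cdot b\rfloor,$$

which proves the claim.

By Farkas' lemma, $b\in\mathcal L(S)$ is now equivalent to $\sum_{\theta\in\Theta}\lambda_\theta\lfloor\theta\cdot b\rfloor\ge0$ for every $\lambda$ in the cone

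$$\Big\{\lambda\in\mathbb Q_+^\Theta:\ \sum_\theta\lambda_\theta\lfloor\theta\cdot a_i\rfloor\ge0,\ 1\le i\le e\Big\}.$$

This cone is polyhedral and does not depend on $b$. Its finitely many generators provide the required restrictions. □

We now turn to a numerical semigroup $S$. Its *gaps* are the positive integers outside $S$, its *Frobenius number* $F$ is the largest gap, and its *multiplicity* $m$ is its least positive element. By the Dolgachev–Pinkham–Demazure formula (see Baja, László and Nagy [2026], Section 2.2), $S$ is representable precisely when

$$S=\Big\{x\in\mathbb Z:\ cx-\sum_{i=1}^d\lceil\omega_ix\rceil\ge0\Big\} \tag{2.5}$$

for an integer $c$ and rationals $\omega_i\in(0,1)$ with $\sum_i\omega_i<c$. We take this as the definition.

**Lemma 2.7:** A numerical semigroup $S$ is representable if and only if $S=\{x\in\mathbb Z:f(x)\ge0\}$ for a single $f\in\mathcal C^1_1$. It is finitely $\mathcal C^1$-constrained if and only if it is a finite intersection of representable semigroups.

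**Proof:** The function in (2.5) lies in $\mathcal C^1_1$, since $-\lceil t\rceil=\lfloor-t\rfloor$. Conversely, scale $f$ so that its linear part and its $\lambda_j$ are integral. For $x\in\mathbb Z$ we have

$$\lfloor\theta x\rfloor=\lceil\theta\rceil x-\big\lceil(\lceil\theta\rceil-\theta)x\big\rceil,$$

so $f$ takes the form in (2.5). If $D$ is a positive common denominator of the $\omega_i$, then $f(-D)<0$ gives $\sum_i\omega_i<c$.

For the second statement, observe that a submonoid of $\mathbb Z$ containing $S$ is either a numerical semigroup or all of $\mathbb Z$. Restrictions that define $\mathbb Z$ may be omitted. □

**Theorem 2.8:** A numerical semigroup $S$ is representable if and only if there is no Landau pair whose numerators are gaps of $S$ and whose denominators lie in $S$.

**Proof:** Necessity follows from (2.3) and Lemma 2.7. For sufficiency we may assume $S\ne\mathbb Z_+$. Apply Proposition 2.4 to a finite generating set and the set of gaps. This gives $f\in\mathcal C^1_1$ that is nonnegative on $S$ and negative at each gap. For an integer $x<0$ we have $F-x\in S$, so $f(x)\le f(F)-f(F-x)<0$. Thus $f$ defines $S$. □

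In particular, representability can be decided by a finite linear program. Theorems 2.6 and 2.8 differ only in that the latter allows distinct numerators. We shall see in Section 4 that this difference matters.

## 3. Semigroups with few generators

Let $a=(a_1,\dots,a_e)$ be a vector of positive integers with greatest common divisor $1$, and let $S=\langle a_1,\dots,a_e\rangle$ be the semigroup they generate. For $e\le2$, $S$ is representable (Baja and László [2026]). For $e\ge3$ we construct Landau pairs by averaging integral expressions of a gap.

**Lemma 3.1:** Suppose $v_1,\dots,v_k\in\mathbb Z^e$ satisfy $v_i\cdot a=b$ for all $i$, and $v_1+\dots+v_k\ge0$. Suppose also that

$$\sum_i\lfloor v_i\cdot t\rfloor\ge0$$

whenever $t=(\{\theta a_1\},\dots,\{\theta a_e\})$ with $\theta\in\mathbb Q$. Then $b\in\mathcal L(S)$.

**Proof:** Put $y=\sum_i v_i$, so that $y\cdot a=kb$. Each $v_i\cdot t$ is congruent to $\theta b$ modulo $1$. Hence

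$$y\cdot t=k\{\theta b\}+\sum_i\lfloor v_i\cdot t\rfloor\ge k\{\theta b\}.$$

This is (2.2) for $k$ copies of $b$ over $y_j$ copies of $a_j$, $1\le j\le e$. □

**Theorem 3.2:** The semigroup $S=\langle10,12,27\rangle$ is not finitely $\mathcal C^1$-constrained. In particular, it is not representable.

**Proof:** An expression of $65$ in the generators would use $27$ exactly once, and $38\notin\langle10,12\rangle$. So $65$ is a gap. We show $65\in\mathcal L(S)$ by applying Lemma 3.1 to

$$v=(-1,4,1),\qquad w=(5,-1,1).$$

Both $v\cdot t$ and $w\cdot t$ exceed $-1$, their sum is nonnegative, and their difference is an integer. The hypothesis of the lemma can therefore fail only if one of them is negative and the other exceeds it by exactly $1$. Since $2\cdot27=3\cdot10+2\cdot12$, the number $R=2t_3-3t_1-2t_2$ is an integer.

Suppose $v\cdot t<0$ and $(w-v)\cdot t=6t_1-5t_2=1$. Eliminating $t_1$ gives

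$$19t_2+6t_3<1,\qquad R=2t_3-\tfrac12-\tfrac92t_2.$$

Thus $t_2<\frac1{19}$ and $t_3<\frac16$, so $-1<R<0$, a contradiction.

Suppose instead that $w\cdot t<0$ and $5t_2-6t_1=1$. Eliminating $t_2$ gives

$$19t_1+5t_3<1,\qquad R=2t_3-\tfrac25-\tfrac{27}5t_1.$$

Thus $t_1<\frac1{19}$ and $t_3<\frac15$, and again $-1<R<0$.

Hence $65\in\mathcal L(S)\setminus S$, and Theorem 2.6 and Lemma 2.7 apply. □

In the language of Theorem 2.3, the obstruction is that

$$\frac{\big((65\nu)!\big)^2}{\big((10\nu)!\big)^4\big((12\nu)!\big)^3\big((27\nu)!\big)^2}$$

is an integer for every $\nu\in\mathbb Z_+$.

We next show that such obstructions are typical. Suppose $S\ne\mathbb Z_+$. For each $i$ the number $F+a_i$ lies in $S$, and no expression of it uses $a_i$, since $F\notin S$. So we may choose $v_i\in\mathbb Z^e$ with

$$v_i\cdot a=F,\qquad v_{ii}=-1,\qquad v_{ij}\ge0\quad(j\ne i).$$

These are the rows of a row-factorization matrix in the sense of Moscariello [2016].

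**Lemma 3.3:** Let $e\ge3$. Suppose there is a real $\rho\ge1$ such that

$$\rho+1\le|v_{kj}-v_{lj}|\le\rho^2$$

for all $j$ and all $k\ne l$. Then $F\in\mathcal L(S)$.

**Proof:** For $j\ne i$ we have $v_{ij}=(v_{ij}-v_{jj})-1\ge\rho$, so $\sum_iv_i\ge0$. Let $t$ be as in Lemma 3.1. Every $v_i\cdot t$ exceeds $-1$, and there is nothing to check if all of them are nonnegative.

Suppose $v_i\cdot t<0$, and put $\tau=\sum_{j\ne i}t_j$. Then $t_i>\rho\tau$. For $k\ne i$ it follows that $v_k\cdot t\ge\rho t_i-\tau>0$. Now choose distinct $k,l$, both different from $i$. We have

$$|(v_k-v_l)\cdot t|\ge(\rho+1)t_i-\rho^2\tau>0.$$

The left side is an integer, so one of $v_k\cdot t$ and $v_l\cdot t$ is at least $1$. This offsets the single floor equal to $-1$, and Lemma 3.1 applies. □

The estimate of $F$ in the next proof follows the usual lattice approach to Frobenius numbers; compare Aliev and Henk [2009].

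**Theorem 3.4:** Fix $e\ge3$. Among the vectors $a\in\{1,\dots,N\}^e$ with greatest common divisor $1$, the proportion for which $\langle a_1,\dots,a_e\rangle$ is finitely $\mathcal C^1$-constrained tends to $0$ as $N\to\infty$.

**Proof:** Implied constants depend only on $e$. The vectors with greatest common divisor $1$ form a positive proportion of the box, so we may discard any $o(N^e)$ vectors. Call a nonzero $z\in\mathbb Z^e$ a *relation* for $a$ if $z\cdot a=0$, and write $|z|=\max_j|z_j|$.

Fix a primitive $z$ with $|z|=h\le N$, say $|z_1|=h$. If $z$ is a relation for $a$, then $a_1$ is determined by $a_2,\dots,a_e$, and $\sum_{j\ge2}z_ja_j\equiv0\pmod h$. Since $z$ is primitive, this congruence has $h^{e-2}$ solutions modulo $h$. So $z$ is a relation for at most $(2N)^{e-1}/h$ vectors in the box.

For $\rho\ge1$, there are $O(\rho h^{e-2})$ vectors $z$ with $|z|=h$ and $\min_j|z_j|\le\rho$. Summing over $h\le H$, where $H\le N$, we find that the proportion of $a$ having a relation with $|z|\le H$ and $\min_j|z_j|\le\rho$ is

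$$O(\rho H^{e-2}/N). \tag{3.1}$$

Now put $Q=N^{1/(e-1)}$, $\sigma=\log N$ and $H=Q\sigma^e$. Discard $a$ if any of the following occurs:

i) some $a_j<N/\sigma$;

ii) there is a relation with $|z|\le Q/\sigma$;

iii) there is a relation with $|z|\le H$ and $\min_j|z_j|\le\sqrt H+1$.

The first case has proportion $O(1/\sigma)$. By (3.1), the other two have proportions $O(\sigma^{1-e})$ and $O(Q^{-1/2}\sigma^{e^2})$. All three tend to $0$.

Let $a$ be one of the remaining vectors with greatest common divisor $1$. The lattice $\{z\in\mathbb Z^e:z\cdot a=0\}$ has rank $e-1$, and its determinant is the Euclidean length of $a$, which is $O(Q^{e-1})$. Minkowski's second theorem gives linearly independent relations $z^{(1)},\dots,z^{(e-1)}$ with $\prod_i|z^{(i)}|=O(Q^{e-1})$. Since ii) fails,

$$W=\sum_i|z^{(i)}|=O(Q\sigma^{e-2}).$$

Let $x\ge W\sum_ja_j$ be an integer, and let $p$ be the vector with all coordinates equal to $x/\sum_ja_j$. Then $p$ differs from an integral solution of $y\cdot a=x$ by a real combination of the $z^{(i)}$. Rounding the coefficients yields an integral solution $y$ with $|y-p|\le W$, and this solution is nonnegative. Hence $F=O(NQ\sigma^{e-2})$.

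Since i) fails, for large $N$ we have $S\neq\mathbb Z_+$ and

$$v_{ij}\le(F+a_i)/a_j=O(Q\sigma^{e-1}).$$

So for large $N$ each $v_k-v_l$ with $k\ne l$ is a relation with $|v_k-v_l|\le H$. Since iii) fails, all its coordinates exceed $\sqrt H+1$ in absolute value. Lemma 3.3 with $\rho=\sqrt H$ gives $F\in\mathcal L(S)$, and Theorem 2.6 completes the proof. □

## 4. Semigroups of large genus

When numerical semigroups are counted by genus, the typical Frobenius number is close to twice the multiplicity. We use two known results.

**Theorem 4.1:** Let $\varphi=(1+\sqrt5)/2$.

i) (Zhai [2013]) The number of numerical semigroups of genus $g$ is asymptotic to $C\varphi^g$ for a constant $C>0$.

ii) (Singhal [2022]; see Kaplan and Singhal [2022], Proposition 3) For each $\varepsilon>0$ there is an $M$ such that, for every $g>0$, the proportion of numerical semigroups of genus $g$ with $|F-2m|>M$ is less than $\varepsilon$. □

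We begin with a sufficient condition for a finite description. Its proof uses sums of fractional parts like those in the Reid–Tai criterion, whose connection with factorial ratios appears in Borisov [2008].

**Proposition 4.2:** A numerical semigroup with $F\le2m+\sqrt m$ is finitely $\mathcal C^1$-constrained.

**Proof:** Since $\mathcal L(S)\subseteq\mathbb Z_+$, it suffices by Theorem 2.6 to exclude each gap $b$ from $\mathcal L(S)$. If there is a gap, then $m\ge2$ and $b\le2m+\sqrt m<3m$. Suppose $k$ copies of $b$ form a Landau pair with denominators $s_1,\dots,s_r\in S$. We may assume these are nonzero.

Let $\langle t\rangle$ denote the representative of $t$ modulo $1$ in $(0,1]$. Letting $\theta$ increase to $j/b$ in (2.2) gives

$$\sum_is_i=kb,\qquad\sum_i\langle js_i/b\rangle\ge k,\qquad\forall\,j\in\mathbb Z. \tag{4.1}$$

For $j=1$ this forces all $s_i\le b$, and hence all $s_i<b$. For $j=-1$ it then gives $r-k\ge k$. Since $s_i>b/3$, we have $\langle3s_i/b\rangle\le3s_i/b-1$, and $j=3$ gives $3k-r\ge k$. Thus $r=2k$.

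Put $t_i=s_i-b/2$. These numbers sum to $0$, and none is $0$ because $b\notin S$. So $p=\max_it_i$ and $q=-\min_it_i$ are positive. Their difference is

$$p-q=\max_is_i+\min_is_i-b,$$

an integer which is nonzero, again because $b\notin S$.

Let $\mu=\min(p,q)$ and $\mu'=\max(p,q)$, so that $\mu'\ge\mu+1$. From $\mu\le q\le b/2-m\le\sqrt m/2$ we get $m\ge4\mu^2$, $m>2\mu$ and

$$b\ge2m+2\mu>4\mu(\mu+1).$$

The open interval $(b/(2\mu'),\,b/(2\mu))$ therefore has length greater than $2$, and contains an odd integer $j_0$.

Take $j=j_0$ if $p>q$, and $j=-j_0$ otherwise. Then the numbers $\frac12+jt_i/b$ are all positive, and at least one exceeds $1$. Because $j$ is odd, they are congruent to the numbers $js_i/b$ modulo $1$. Consequently

$$\sum_i\langle js_i/b\rangle<\sum_i\Big(\frac12+\frac{jt_i}b\Big)=k,$$

contradicting (4.1). □

Under a stronger hypothesis one restriction suffices. The next statement can also be deduced from the theorem of Baja, László and Nagy [2026]; we give a short direct proof.

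**Proposition 4.3:** A numerical semigroup with $F<2m$ is representable.

**Proof:** Suppose a Landau pair has gaps as numerators and nonzero elements of $S$ as denominators. Let $b$ be its largest numerator. Taking $\theta$ slightly below $1/b$ in (2.1) shows that no denominator exceeds $b$. Hence all denominators lie strictly between $b/2$ and $b$. The function

$$f(x)=\Big\lfloor\frac{2x}{b+1/2}\Big\rfloor+\Big\lfloor\frac{-x}{b-1/2}\Big\rfloor$$

is zero at these integers, nonpositive on $\{1,\dots,b\}$, and negative at $b$. This contradicts (2.3), so Theorem 2.8 applies. □

We now construct a Landau pair with distinct numerators which obstructs a positive proportion of all semigroups. The construction uses random sampling in the manner of Vapnik and Chervonenkis [1971].

**Lemma 4.4:** There is a finite nonempty set $P$ of integers, each at least $2$ and any two differing by at least $3$, such that for all real $u$ and $\psi$,

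$$|P|\sum_{c\in\{\pm1,\pm2\}}\lfloor2u+c\psi\rfloor\ \ge\ 4\sum_{p\in P}\big(\lfloor u+p\psi\rfloor+\lfloor u-p\psi\rfloor\big). \tag{4.2}$$

**Proof:** Given $u$ and $\psi$, put $w=\{2u\}$ and

$$I=\{p\in\mathbb Z:\{u+p\psi\}\le w\}.$$

The sum $\{u+p\psi\}+\{u-p\psi\}$ equals $w$ for $p\in I$ and $w+1$ otherwise. So the right side of (4.2) is $4|P|\lfloor2u\rfloor-4|P\setminus I|$.

For $c=1,2$ we have

$$\lfloor2u+c\psi\rfloor+\lfloor2u-c\psi\rfloor=2\lfloor2u\rfloor+\big\lfloor w+\|c\psi\|\big\rfloor+\big\lfloor w-\|c\psi\|\big\rfloor.$$

This is at least $2\lfloor2u\rfloor-1$, and it is at least $2\lfloor2u\rfloor$ when $\|c\psi\|\le w$. Let $h$ be the number of $c\in\{1,2\}$ with $\|c\psi\|>w$. Then the left side of (4.2) is at least $|P|(4\lfloor2u\rfloor-h)$. It therefore suffices to arrange that

$$|P\setminus I|/|P|\ge h/4\qquad\text{for all }u,\psi. \tag{4.3}$$

We first check that an interval satisfies (4.3) with room to spare. If $\|c\psi\|>w$, then no two members of $I$ differ by $c$. So for $h=1$ the set $I$ contains at most two of any four consecutive integers, and for $h=2$ it contains at most one of any three. Let $J=\{1,\dots,K\}$, with $K$ a multiple of $12$. Then

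$$|J\setminus I|/K\ge h/4+1/6\qquad\text{whenever }h\ge1. \tag{4.4}$$

Next, only $O(K^4)$ different sets $I\cap J$ occur. Indeed, we may assume $(u,\psi)\in[0,1)^2$. The set $I\cap J$ is determined by the integers $\lfloor2u\rfloor$ and $\lfloor u\pm p\psi\rfloor$ for $p\in J$. On the square, these are constant on each face of an arrangement of $O(K^2)$ lines.

Choose $R=\lceil K^{1/3}\rceil$ elements of $J$ independently and uniformly. Fix one of the sets $I\cap J$. By Hoeffding's inequality, the fraction of the sample lying outside $I$ is less than $|J\setminus I|/K-1/6$ with probability at most $\exp(-R/18)$. The probability that the sample contains $1$, or has two terms differing by at most $2$, is $O(R^2/K)$.

Both $K^4\exp(-R/18)$ and $R^2/K$ tend to $0$. So for large $K$ some sample avoids all of these events. By (4.4), the set $P$ of its terms satisfies (4.3). □

Fix such a set $P$, and now let $K=\max P$ and $E=P\cup(-P)$. The sumset $E+E$ contains none of $\pm1,\pm2$. For an integer $x\ge3K+3$ and any subset

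$$X\subseteq\{x+K+3,\dots,2x-2K-1\},$$

define

$$S(x,X)=\{0\}\cup(x+E)\cup X\cup(2x+Y)\cup\{2x+3,2x+4,\dots\},$$

where $Y=\{c\in E+E:c\le0\}$. The five sets in this union are disjoint.

**Proposition 4.5:** $S(x,X)$ is a numerical semigroup with Frobenius number $2x+2$, and it is not representable.

**Proof:** A sum of two elements of $x+E$ either lies in $2x+Y$ or is at least $2x+3$. Any other sum of two nonzero elements is at least $(x-K)+(x+K+3)=2x+3$. Thus $S(x,X)$ is a numerical semigroup. The numbers $2x\pm1$ and $2x\pm2$ are gaps, and $2x+2$ is the largest gap.

Substitute $u=\theta x$ and $\psi=\theta$ in (4.2). The result is a Landau pair whose numerators are these four gaps, each taken $|P|$ times, and whose denominators are the elements of $x+E$, each taken four times. Apply Theorem 2.8. □

The counting in the following proof is of the kind introduced by Zhao [2010].

**Theorem 4.6:** Among the numerical semigroups of genus $g$:

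i) the proportion that are finitely $\mathcal C^1$-constrained tends to $1$ as $g\to\infty$;

ii) the proportion that are representable lies between $\delta$ and $1-\delta$ for all large $g$, where $\delta>0$ is a constant.

**Proof:** i) Given $\varepsilon>0$, take $M$ from Theorem 4.1 ii). If $F\le2m+M$, then $g\le F\le2m+M$, so $\sqrt m\ge M$ once $g$ is large. Proposition 4.2 then applies to all but a proportion $\varepsilon$ of the semigroups of genus $g$.

ii) Recall that $\sum_{n+i=j}\binom ni$ is the Fibonacci number of index $j+1$, which is asymptotic to a positive multiple of $\varphi^j$.

To obtain a semigroup with $F<2m$, take $0$ and all integers from $m$ on, and omit any $i$ of the $n=m-1$ integers strictly between $m$ and $2m$. The genus is $n+i$. By Proposition 4.3, at least $\sum_{n+i=g}\binom ni$ semigroups of genus $g$ are representable.

In $S(x,X)$, the set $X$ is an arbitrary subset of an interval of $n=x-3K-3$ integers. If it omits $i$ of them, the genus is

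$$2x+2-|E|-|Y|-(n-i)=n+i+c_0,$$

where $c_0=6K+8-|E|-|Y|$ is a constant. Different pairs $(x,X)$ give different semigroups. By Proposition 4.5, at least $\sum_{n+i=g-c_0}\binom ni$ semigroups of genus $g$ are not representable.

Both counts have order $\varphi^g$, and Theorem 4.1 i) gives the result. □

**Corollary 4.7:** There are two representable numerical semigroups whose intersection is not representable.

**Proof:** Otherwise every finite intersection of representable semigroups would be representable. By Lemma 2.7, the two proportions in Theorem 4.6 would then be equal for every $g$, which is impossible. □

One further level of rounding removes the distinction between one restriction and several. Suppose $f_1,\dots,f_p\in\mathcal C^1_1$ define a numerical semigroup $S\neq\mathbb Z_+$. Choose a rational $\varepsilon>0$ with $\varepsilon f_i(x)<1$ for all $i$ and all integers $0\le x\le F$. The Chvátal function $\sum_i\lfloor\varepsilon f_i\rfloor$ is nonnegative on $S$ and negative at every gap, so it defines $S$, as in the proof of Theorem 2.8.

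Thus, counted by genus, almost every numerical semigroup is defined by a single Chvátal restriction with at most two levels of rounding, and a positive proportion require both levels. We do not know whether the proportion in Theorem 4.6 ii) converges.
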